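# Truncation Is Within 0.7 Percent of Optimal for Equal-Rate Recognition of Uniform Binary Patterns in Stationary Ergodic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest recognition system keeps the first $nR$ bits of each pattern and of the measurement. We ask how much any other design can gain over it. For uniform binary patterns, stationary ergodic additive noise of entropy rate $R_z$, and equal memory and sensory rates $R$, truncation supports the pattern rate $R(1-R_z)$. We prove that no pair of encoders, linear or not, supports more than $1.0068\,R(1-R_z)$, whatever the level or the memory of the noise. The constant cannot be lowered to $1.0062$. If the two rates may differ, the worst-case gain is exactly $2\ln 2$.

## I. INTRODUCTION

A recognition system must match a compressed noisy measurement against a large collection of compressed patterns. Westover and O'Sullivan [2] formalized this problem and gave inner and outer bounds for memoryless environments. Lai and O'Sullivan [1] proposed two linear designs: truncation for i.i.d. noise, and parity-check matrices of good codes for more general noise. They observed, without quantifying it, that for Bernoulli noise and equal compression rates the outer bound lies very close to the rate of truncation.

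Later work concerns i.i.d. sources. Pichler, Piantanida, and Matz [3] showed that the problem is equivalent to Han's two-sided testing against independence [4]. They also disproved the closed form that [2] had conjectured for the binary outer bound. Optimization over single-letter test channels, which gives inner bounds, is studied in [7] and [8]. Girish, Cung, and Telatar [5] proved that for Bernoulli noise truncation is the best linear encoder, and that nonlinear quantization is strictly better; see also [6]. Mrs. Gerber's lemma [9] limits the gain for Bernoulli noise to a factor $2\ln2\approx1.386$. We know of no smaller published factor valid at all noise levels.

In this paper we ask whether the closeness seen in [1] depends on the noise being memoryless. Noise with memory has structure that a nonlinear encoder might exploit. We show that, for uniform binary patterns at equal rates, there is almost nothing to gain. The largest possible advantage over truncation, over all encoders and all stationary ergodic noise, is a factor between $1.0062$ and $1.0068$. This determines the equal-rate recognition capacity of every such noise to within $0.7$ percent. We do not determine the exact factor.

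The proof starts from the chain-rule expansion behind the outer bound of [2]. The new step is a trial distribution for one pattern bit and one measured bit that is a product of two factors, one for each encoder. Each factor may depend on the entire past of the noise. This reduces the problem to an inequality in two real variables.

## II. PROBLEM DEFINITIONS

The *environment* is that of [1] over $GF(2)$. There are $M_c=\lceil 2^{nR_c}\rceil$ independent uniform patterns $x_1,\dots,x_{M_c}\in GF(2)^n$. An index $j$ is drawn uniformly and $y=x_j+z$ is measured. The patterns, the index, and the noise $z$ are independent. When $z$ consists of the first $n$ terms of a stationary process, $R_z$ denotes its entropy rate. Rates are in bits, while $H$ and $I$ are in nats.

A *recognition system* consists of arbitrary functions $f$ and $g$ on $GF(2)^n$, taking at most $2^{nR_m}$ and $2^{nR_s}$ values, and an arbitrary rule that estimates $j$ from
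$$\mathcal S=(f(x_1),\dots,f(x_{M_c}))\quad\text{and}\quad\sigma=g(y).$$
We assume $0<R_m,R_s\le1$. Random ensembles of systems add nothing, since some member is as good as the average.

The *capacity* $C(R_m,R_s)$ is the supremum of the rates $R_c$ at which the error probability can tend to zero. Let $X$ be one uniform pattern, let $Z$ be the noise, and put $Y=X+Z$, $U=f(X)$, $V=g(Y)$. Since $\sigma$ depends on $(j,\mathcal S)$ only through $f(x_j)$,
$$I(j;\mathcal S,\sigma)=I(j;\sigma\mid\mathcal S)\le I(j,\mathcal S;\sigma)=I(U;V).$$
By Fano's inequality, vanishing error requires
$$R_c\le\liminf_{n\to\infty}\frac{I(U;V)}{n\ln2}.\tag{1}$$

In information calculations we write bits as signs, so that $Y_i=X_iZ_i$. A sign of mean $a$ has entropy $\ln2-J(a)$, where
$$J(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)=\sum_{l\ge1}\frac{a^{2l}}{2l(2l-1)}.\tag{2}$$
We put $\bar J=J/\ln2$. Recall that $J'=\operatorname{artanh}$ and $J(a)=\sup_\lambda\{\lambda a-\ln\cosh\lambda\}$.

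Define the conditional means
$$a_i=\mathbb E[X_i\mid U,X^{i-1}],\qquad b_i=\mathbb E[Y_i\mid V,Y^{i-1}],\qquad \rho_i=\mathbb E[Z_i\mid Z^{i-1}],$$
and the numbers
$$c_i=\mathbb E\bar J(\rho_i)=1-H(Z_i\mid Z^{i-1})/\ln2.$$
For stationary noise, $c_i\le1-R_z$ for all $i$. We have $\mathbb EJ(a_i)=I(U;X_i\mid X^{i-1})$, and likewise for $b_i$, so
$$\sum_i\mathbb EJ(a_i)=H(U)\le nR_m\ln2,\qquad \sum_i\mathbb EJ(b_i)=H(V)\le nR_s\ln2.\tag{3}$$

Because $X$ is uniform, $Z$ is independent of $Y$ as well as of $X$. This gives the following fact for every noise distribution.

**(F)** The variables $a_i$ and $\rho_i$ are independent. Given $(U,X^{i-1},Z^{i-1})$, the signs $X_i$ and $Z_i$ are independent with means $a_i$ and $\rho_i$. The same holds with $(b_i,V,Y)$ in place of $(a_i,U,X)$.

## III. TRUNCATION ENCODING FOR STATIONARY NOISE

We first record what truncation achieves and what follows from looking at one encoder at a time. Let
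$$C_{\rm tr}=\min(R_m,R_s)(1-R_z).$$
For i.i.d. noise, the ingredients of the following theorem are in [1], [2], [5], and [9].

*Theorem 1.* (i) For stationary ergodic noise, truncation achieves every rate below $C_{\rm tr}$, no pair of linear encoders achieves a rate above $C_{\rm tr}$, and $C(R_m,R_s)\le(2\ln2)\,C_{\rm tr}$.

(ii) No constant smaller than $2\ln2$ is valid for all such noise and all rate pairs. Moreover, for each $0<R\le0.95$ there is an i.i.d. noise with $C(R,R)>1.0062\,C_{\rm tr}$.

*Proof.* (i) Keep the first $k=\lfloor n\min(R_m,R_s)\rfloor$ bits on both sides, and fix $\delta>0$. The set of $k$-bit noise words of probability at least $2^{-k(R_z+\delta)}$ has at most $2^{k(R_z+\delta)}$ elements. By the Shannon–McMillan theorem it contains $Z^k$ with probability tending to one. Accept an index if the difference between $\sigma$ and its stored word is in this set. For a false index this difference is uniform. So some false index is accepted with probability at most $M_c2^{-k(1-R_z-\delta)}$, which proves achievability.

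For any encoders,
$$I(U;V)\le\sum_iI(U;Y_i\mid Y^{i-1})\overset{(a)}\le\sum_iI(U,X^{i-1},Z^{i-1};Y_i)\overset{(b)}=\sum_i\mathbb EJ(a_i\rho_i),$$
where (a) holds because $X^{i-1}$ and $Z^{i-1}$ determine $Y^{i-1}$, and (b) uses (F). By (2),
$$J(a\rho)\le\rho^2J(a)\le(2\ln2)\,J(a)\bar J(\rho).$$
Hence $I(U;V)\le(2\ln2)(1-R_z)H(U)$, by (F) and (3).

If $f$ is linear, then $X$ is uniform on an affine subspace given $(U,X^{i-1})$. So $a_i\in\{0,\pm1\}$ and $J(a_i\rho_i)=J(a_i)\bar J(\rho_i)$, which removes the factor $2\ln2$. The same bounds hold with $V$ in place of $U$. Now apply (1).

(ii) Take i.i.d. noise with $\mathbb EZ_i=\rho$, so that $1-R_z=\bar J(\rho)$. The inner bound [2, Theorem 6.2] states that, for a Markov chain $U_0-X_1-Y_1-V_0$ on finite alphabets, $C\ln2\ge I(U_0;V_0)$ whenever $R_m\ln2>I(U_0;X_1)$ and $R_s\ln2>I(V_0;Y_1)$.

Symmetric test channels with correlations $0<a\le b<1$ give $C\ge\bar J(ab\rho)$ for $R_m>\bar J(a)$ and $R_s>\bar J(b)$. Let the rates decrease to these values and let $\rho\to0$. The resulting lower bound on $C/C_{\rm tr}$ tends to $a^2b^2/\bar J(a)$.

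This tends to $2\ln2$ as $a\to0$ and $b\to1$. For $a=b=0.99$ we have $\bar J(a)=0.954585\ldots$, and the ratio is $1.00629\ldots$. Applying the system to a fraction of the coordinates scales all three rates equally, which covers every $R\le0.95$. ∎

## IV. AN INEQUALITY FOR ONE COORDINATE

This section proves the scalar inequality needed to treat both encoders together. Define
$$\kappa=\max_{0<a\le1}\frac{a^2}{(2-a^2)\bar J(a)},\qquad \Gamma(c)=\min\{\kappa c,\ 0.03+0.97c\}.\tag{4}$$
The function $\Gamma$ is increasing and concave.

*Lemma 1.* We have $1\le\kappa<1.0068$. Also, $\bar J(a)\ge a^2/(2-a^2)$ whenever $a^2\le3/4$.

*Proof.* Taking $a=1$ shows that $\kappa\ge1$. Put $m=a^2$ and $K(m)=(2-m)J(a)/m$, so that $\kappa=\ln2/\min K$. By (2),
$$K(m)=1-\frac m3-\frac{m^2}{60}+\sum_{l\ge3}\left[\frac1{(l+1)(2l+1)}-\frac1{2l(2l-1)}\right]m^l,$$
and every bracket is positive. Thus $K>0.74>\ln2$ for $m\le3/4$, which is the second claim.

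The series also shows that $K'$ is convex and $K'(0)<0$. From
$$K'(m)=-\frac{2J(a)}{m^2}+\Big(\frac2m-1\Big)\frac{\operatorname{artanh}a}{2a}$$
we compute
$$K'(0.988^2)=-0.0216\ldots,\qquad K'(0.99^2)=0.0133\ldots,\qquad K(0.99^2)=0.688537\ldots.$$
By convexity of $K'$, the minimum of $K$ lies in $[0.988^2,0.99^2]$, and $K'<0.014$ there. This interval is shorter than $0.004$. Hence $\min K>0.68847>\ln2/1.0068$. ∎

For $a,\rho\in[-1,1]$, let $N$ and $Z$ be independent signs with means $a$ and $\rho$. Define
$$G(a,\rho)=\max_{|s|+|t|\le1}\big\{2\,\mathbb E\ln(1+sN+tZ)-\ln(1+t^2)\big\},\tag{5}$$
$$\phi(a,\rho)=2J(a)+J(\rho)-G(a,\rho).$$
Outcomes of probability zero are omitted from the expectation. The maximum is finite, and it is attained by upper semicontinuity.

*Lemma 2.* For all $a,\rho\in[-1,1]$,
$$\phi(a,\rho)\le J(a)\,\Gamma(\bar J(\rho)).$$

*Proof.* Both sides are even in each variable, so let $a,\rho\ge0$. On the boundary of the unit square, the following choices in (5) give $\phi\le J(a)\bar J(\rho)$, which suffices.

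- If $a=1$ or $\rho=0$, take $(s,t)=(a,0)$. The value is $2J(a)$.
- If $a=0$, take $s=0$ and $t\in[0,1]$ with $2t/(1+t^2)=\rho$. The value is $J(\rho)$.
- If $\rho=1$, take $t=\sqrt{(1-a)/(1+a)}$ and $s=1-t$. The value is $\ln2+J(a)$.

From now on $0<a,\rho<1$. Write $m=a^2$ and $\epsilon=1-m$.

*Step 1: the maximizer defines a coupling.* The objective in (5) is $-\infty$ when $|s|+|t|=1$, so a maximizer $(s,t)$ is interior. Let $w(\nu,z)=1+s\nu+tz$, and let $p$ be the law of $(N,Z)$. Setting the two derivatives to zero gives
$$\mathbb E[N/w]=0,\qquad \mathbb E[Z/w]=\frac t{1+t^2}.$$
Since $\mathbb E[w/w]=1$, also $\mathbb E[1/w]=1/(1+t^2)$. These equations fix three of the four Fourier coefficients of $p/w$. So for some real $\beta$,
$$p(\nu,z)=\frac{(1+a\nu)(1+\rho z)}4=\frac{w(\nu,z)(1+tz+\beta\nu z)}{4(1+t^2)}.\tag{6}$$
Comparing the coefficients of $\nu$ and $\nu z$ gives $st+\beta=\rho(s+t\beta)$. Thus $\beta=s\tau$, where $\tau=(\rho-t)/(1-\rho t)\in(-1,1)$.

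Consider the positive function
$$P(\nu_1,\nu_2,z)=\frac{(1+\tau z\nu_1\nu_2)\,w(\nu_1,z)\,w(\nu_2,z)}{8(1+t^2)}.$$
Summing over either $\nu_1$ or $\nu_2$ gives (6). So $P$ is the law of three signs $(N_1,N_2,Z)$, and each pair $(N_l,Z)$ has law $p$. The product $w(\nu_1,z)w(\nu_2,z)$ has constant coefficient $1+t^2$ and no $z\nu_1\nu_2$ term. Therefore $\mathbb E[ZN_1N_2]=\tau$.

We evaluate $\mathbb E\ln(8P)$ in two ways. The product formula gives $J(\tau)+G(a,\rho)$. The chain rule gives $J(\rho)+2J(a)+I(N_1;N_2\mid Z)$. Hence
$$\phi(a,\rho)=J(\tau)-I(N_1;N_2\mid Z).\tag{7}$$

For real $\lambda$ let
$$L(\lambda)=\max\{\lambda\,\mathbb E[N_1N_2]-I(N_1;N_2)\},$$
where the maximum is over pairs of signs that both have mean $a$. Let $A$ and $B$ be the even and odd parts of $L$. For $\lambda=\operatorname{artanh}\tau$ we have $J(\tau)=\lambda\tau-\ln\cosh\lambda$. Conditioning on $Z$ in (7) then gives
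$$\phi(a,\rho)\le\tfrac{1+\rho}2L(\lambda)+\tfrac{1-\rho}2L(-\lambda)-\ln\cosh\lambda=A(\lambda)+\rho B(\lambda)-\ln\cosh\lambda.\tag{8}$$

*Step 2: derivatives.* A pair in the definition of $L$ is determined by $d=\Pr(N_1\ne N_2)\in[0,1-a]$. Its four probabilities are $(1-d\pm a)/2$, $d/2$, and $d/2$. The objective is strictly concave in $d$, and it is stationary when $(1-d)^2-m=e^{4\lambda}d^2$. The maximizer is therefore
$$d(\lambda)=\frac{\epsilon}{1+\sqrt{m+\epsilon e^{4\lambda}}}.$$
Consequently
$$L'=1-2d,\qquad L(0)=0,\qquad \lim_{\lambda\to\infty}\big(L(\lambda)-\lambda\big)=J(a)-\ln2.\tag{9}$$

For $\lambda>0$ put
$$\xi=e^{2\lambda},\qquad S=\sqrt{m+\epsilon\xi^2},\qquad T=\sqrt{\epsilon+m\xi^2}.$$
Then $d(\lambda)=(S-1)/(\xi^2-1)$ and $d(-\lambda)=\xi(\xi-T)/(\xi^2-1)$. Since $A'=d(-\lambda)-d(\lambda)$ and $B'=1-d(\lambda)-d(-\lambda)$, we obtain
$$B'=\frac{\xi T-S}{\xi^2-1},\qquad \tanh\lambda-A'=\frac{\xi T+S-2\xi}{\xi^2-1}=B'\tanh\gamma,\tag{10}$$
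where
$$\gamma(\lambda)=\frac12\ln\frac{\xi(T-1)}{\xi-S}=\frac12\ln\frac{\xi(\xi+S)}{1+T}.\tag{11}$$
The two forms agree because $T^2-1=\xi^2-S^2=m(\xi^2-1)$. The second form shows that $\gamma(0)=0$. Differentiating it in $\lambda$ gives
$$\gamma'=2-\frac{\xi-S}{S(\xi^2-1)}-\frac{\xi^2(T-1)}{T(\xi^2-1)}=1+\frac{\xi}{ST}\cdot\frac{\xi S-T}{\xi^2-1}.\tag{12}$$

*Step 3: a change of variable.* Put $v=\big((\xi^2-1)/(ST+\xi)\big)^2$. Direct expansion, using $S^2+T^2=\xi^2+1$, gives
$$S^2T^2=\xi^2+m\epsilon(\xi^2-1)^2,\qquad (\xi T+S)(\xi S+T)=(\xi^2+1)(ST+\xi),$$
$$\xi^2T^2-S^2=m(\xi^4-1),\qquad \xi^2S^2-T^2=\epsilon(\xi^4-1).$$
By the first identity, $m\epsilon v=(ST-\xi)/(ST+\xi)$, and $ST/\xi$ increases from $1$ to $\infty$. So $v$ increases with $\lambda$ from $0$ to $1/(m\epsilon)$. The other identities give
$$\epsilon\sqrt v=\frac{\xi S-T}{\xi T+S},\qquad m\sqrt v=\frac{\xi T-S}{\xi S+T},$$
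and hence
$$\sqrt{1+\epsilon^2v}=\frac{\xi^2+1}{\xi T+S},\qquad \sqrt{1+m^2v}=\frac{\xi^2+1}{\xi S+T}.$$
Thus (10) and (12) become
$$B'=m\sqrt{1+\epsilon^2v},\qquad \gamma'=1+\epsilon\sqrt{1+m^2v}\;\frac{1-m\epsilon v}{1+m\epsilon v}.\tag{13}$$
Primes still denote derivatives in $\lambda$.

In particular, $B'\ge m$ and $\gamma'\ge1$. So replacing $\lambda$ by $|\lambda|$ does not decrease the right side of (8), and
$$\phi(a,\rho)\le\Phi(\rho):=\sup_{\lambda\ge0}\{A(\lambda)+\rho B(\lambda)-\ln\cosh\lambda\}.\tag{14}$$

*Step 4: the first branch of $\Gamma$.* Let
$$k=\max\Big\{\bar J(a),\ \frac m{1+\epsilon}\Big\}\le\kappa\bar J(a).$$
Say that a function on $(0,\infty)$ has *type $(+,-)$* if it is nonnegative before some point of $[0,\infty]$ and nonpositive after it. If $F(0)=0$ and $F'$ has this type, then $F$ first rises and then falls. So $F$ also has this type, and $F\ge\min\{0,F(\infty)\}$.

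We claim that $k\gamma'-B'$ has type $(+,-)$. If $\epsilon\ge m$, then $(1+m^2v)/(1+\epsilon^2v)$ is nonincreasing in $v$. By (13), so is $\gamma'/B'$, and the claim follows.

If $\epsilon<m$, put $u_1=1+m^2v$ and $u_2=1+\epsilon^2v$. Then
$$
\begin{aligned}
(1+m\epsilon v)(k\gamma'-B')={}&k(1+m\epsilon v)+k\epsilon\Big[\Big(1+\frac\epsilon m\Big)u_1^{1/2}-\frac\epsilon m\,u_1^{3/2}\Big]\\
&+m\Big[\Big(\frac m\epsilon-1\Big)u_2^{1/2}-\frac m\epsilon\,u_2^{3/2}\Big].
\end{aligned}
$$
Every term is concave in $v$, and the value at $v=0$ is $k(1+\epsilon)-m\ge0$. The claim again follows.

Hence $k\gamma-B$ has type $(+,-)$. Define
$$\Delta(\lambda)=\ln\cosh\lambda-A(\lambda)-k\ln\cosh\big(B(\lambda)/k\big).$$
By (10), $\Delta'=B'\,[\tanh\gamma-\tanh(B/k)]$, which has type $(+,-)$. By (9), $\Delta(0)=0$ and $\Delta(\infty)=k\ln2-J(a)\ge0$. Therefore $\Delta\ge0$.

Finally, the variational formula for $J$ gives $\rho B\le kJ(\rho)+k\ln\cosh(B/k)$. Substituting this in (14) and using $\Delta\ge0$, we obtain
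$$\phi(a,\rho)\le kJ(\rho)\le\kappa J(a)\bar J(\rho).\tag{15}$$

*Step 5: the second branch of $\Gamma$.* Put $q=(1-\rho)/2$, and let $h=\ln2-J(\rho)$ be the binary entropy of $q$. We must show that
$$\phi(a,\rho)\le J(a)-0.97\,\bar J(a)\,h.\tag{16}$$
If $k=\bar J(a)$, this follows from (15). It also follows from (15) if $q\ge0.03$, because then $\bar J(\rho)<0.806$ and so $0.0068\,\bar J(\rho)\le0.03\,(1-\bar J(\rho))$.

In the remaining case, $m>(1+\epsilon)\bar J(a)$ and $q<0.03$. Lemma 1 gives $\epsilon<1/4$. Since $q/h$ increases with $q$, we have $q/h<0.223$. By (11) and (13), $\gamma-\lambda$ increases to
$$\tfrac12\ln\frac{1+\sqrt\epsilon}{\sqrt m}=\tfrac12\operatorname{artanh}\sqrt\epsilon\le0.55\sqrt\epsilon.$$

By (10), the expression defining $\Phi(u)$ has $\lambda$-derivative $B'(u-\tanh\gamma)$. For $0<u<1$ its maximum is at the unique $\lambda$ with $\gamma(\lambda)=\operatorname{artanh}u$. Hence
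$$\Phi'(u)=B(\lambda)\ge m\lambda\ge m(\operatorname{artanh}u-0.55\sqrt\epsilon).$$
For $u=1$ the expression increases in $\lambda$, so (9) gives $\Phi(1)=J(a)$. Also $\Phi(u)\le\Phi(1)$ for $u<1$, since $B\ge0$. Integrating from $\rho$ to $1$ yields
$$J(a)-\Phi(\rho)\ge m(h-1.1\,q\sqrt\epsilon)\ge\bar J(a)\,h\,(1+\epsilon)(1-\sqrt\epsilon/4).$$
For $\epsilon\le1/4$,
$$(1+\epsilon)(1-\sqrt\epsilon/4)\ge1+\epsilon-\tfrac5{16}\sqrt\epsilon\ge1-\tfrac{25}{1024}>0.97.$$
Together with (14), this proves (16). ∎

## V. ARBITRARY ENCODING FOR ARBITRARY NOISE

We can now state the main result.

*Theorem 2.* For uniform binary patterns and stationary additive noise of entropy rate $R_z$,
$$C(R_m,R_s)\le\frac{R_m+R_s}2\,\Gamma(1-R_z).\tag{17}$$
If the noise is also ergodic, then for every $0<R\le1$,
$$R(1-R_z)\ \le\ C(R,R)\ \le\ R(1-R_z)+R\min\{0.0068\,(1-R_z),\ 0.03\,R_z\}.\tag{18}$$

The second entry of the minimum keeps the bound informative for weak noise. Truncation loses $RR_z$ of its rate $R$ to the noise, and every system loses at least $97$ percent as much. Theorem 2 follows from a finite-length inequality that needs neither stationarity nor ergodicity.

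*Theorem 3.* Let $X$ be uniform on $GF(2)^n$, and let $Y=X+Z$, where $Z$ is independent of $X$ and has any distribution. Let $c_i=1-H(Z_i\mid Z^{i-1})/\ln2$. For all functions $U=f(X)$ and $V=g(Y)$,
$$I(U;V)\le\sum_{i=1}^n\Gamma(c_i)\,\frac{I(U;X_i\mid X^{i-1})+I(V;Y_i\mid Y^{i-1})}2.\tag{19}$$

*Proof.* Fix a maximizer in (5) for each pair $(a,\rho)$. Let $(s_i,t_i)$ be the one for $(a_i,\rho_i)$, and $(s_i',t_i')$ the one for $(b_i,\rho_i)$. For signs $x,y$ define
$$Q_i(x,y)=\frac{1+s_ix+t_ixy}{2\sqrt{1+t_i^2}}\cdot\frac{1+s_i'y+t_i'xy}{2\sqrt{1+t_i'^2}}.$$
This function is nonnegative. It is determined by $(U,V,X^{i-1},Y^{i-1})$, because $X^{i-1}$ and $Y^{i-1}$ determine $Z^{i-1}$. The functions $1,x,y,xy$ are orthogonal, so the Cauchy–Schwarz inequality gives
$$\sum_{x,y}Q_i(x,y)=\frac{1+t_it_i'}{\sqrt{(1+t_i^2)(1+t_i'^2)}}\le1.\tag{20}$$
Therefore
$$
\begin{aligned}
H(X_i,Y_i\mid U,V,X^{i-1},Y^{i-1})&\overset{(a)}\le-\mathbb E\ln Q_i(X_i,Y_i)\\
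&\overset{(b)}=2\ln2-\tfrac12\mathbb EG(a_i,\rho_i)-\tfrac12\mathbb EG(b_i,\rho_i),
\end{aligned}
$$
and
$$
\begin{aligned}
I(U;V)&\overset{(c)}=H(U)+H(V)-H(X,Y)+H(X,Y\mid U,V)\\
&\overset{(d)}\le\tfrac12\sum_i\mathbb E\big[\phi(a_i,\rho_i)+\phi(b_i,\rho_i)\big]\\
&\overset{(e)}\le\tfrac12\sum_i\big(\mathbb EJ(a_i)+\mathbb EJ(b_i)\big)\,\mathbb E\Gamma(\bar J(\rho_i))\\
&\overset{(f)}\le\tfrac12\sum_i\big(\mathbb EJ(a_i)+\mathbb EJ(b_i)\big)\,\Gamma(c_i),
\end{aligned}
$$
where

- (a) is Gibbs' inequality, which applies by (20);
- (b) uses $X_iY_i=Z_i$ and (F), conditioning the logarithm of the first factor on $(U,X^{i-1},Z^{i-1})$ and that of the second on $(V,Y^{i-1},Z^{i-1})$;
- (c) holds because $(U,V)$ is a function of $(X,Y)$;
- (d) uses the chain rule, the preceding display, (3), and $H(X,Y)=\sum_i\big(2\ln2-\mathbb EJ(\rho_i)\big)$;
- (e) uses Lemma 2 and the independence of $\rho_i$ from $a_i$ and from $b_i$;
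- (f) is Jensen's inequality.

The last line is the right side of (19). ∎

*Proof of Theorem 2.* Stationarity gives $\Gamma(c_i)\le\Gamma(1-R_z)$. So (19), (3), and (1) give (17). Lemma 1 and Theorem 1(i) then give (18). ∎

Theorem 3 also covers noise whose quality varies with position. Truncation should then keep the cleanest coordinates.

*Corollary.* Suppose that the noise bits are independent, with known but arbitrary crossover probabilities. Let $\Sigma_n$ be the sum of the $\lfloor nR\rfloor$ largest of $c_1,\dots,c_n$, and let $C_{\rm sub}=\liminf\Sigma_n/n$. Keeping the corresponding coordinates achieves every rate below $C_{\rm sub}$, and
$$C(R,R)\le1.0068\,C_{\rm sub}.$$

*Proof.* The variables $-\ln P(Z_i)$ are independent and have uniformly bounded variances. So the achievability proof of Theorem 1 applies to the retained coordinates, with Chebyshev's inequality in place of the Shannon–McMillan theorem.

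In (19), the weights multiplying $\Gamma(c_i)$ lie in $[0,\ln2]$ and sum to at most $nR\ln2$. Since $\Gamma(c)\le\kappa c$, we get $I(U;V)\le\kappa(\Sigma_n+1)\ln2$. Apply (1) and Lemma 1. ∎

The binary assumption cannot simply be dropped. Over $GF(2^l)$, take i.i.d. noise that is uniform on an additive subgroup of index two. With $R\le1$ bits per symbol, keeping whole symbols supports the pattern rate $R/l$. Keeping only their coset bits, which are noiseless, supports $R$.

For binary noise with memory, such as Gilbert–Elliott noise, [1] suggests LDPC designs, with guaranteed pattern rate $R-R_z$. When the noise is stationary and ergodic, truncation exceeds this by $R_z(1-R)$. If the noise is hidden Markov, the test in Theorem 1 takes $O(n)$ arithmetic operations per object by the forward recursion. For example, at $R=1/2$ and $R_z=0.3$ the LDPC guarantee is $0.2$ and truncation achieves $0.35$. By Theorem 2, no system exceeds $0.3524$.
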